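# DIVERGENCE ANALYSIS OF THE WEIGHTED FULL-NEWTON STEP INTERIOR-POINT ALGORITHM STARTED ON ITS PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear optimization, the weighted full-Newton step algorithm reduces the duality gap at the prescribed rate as long as its iterates stay positive. We show that this fails for linear complementarity problems (LCP), even with short steps and an exactly centered start. There is an absolute constant $K$ such that, for every sufficiently small update parameter $\theta$, the conditions $n\ge K\log(1/\theta)$ and $\theta^2(1+4\kappa)\sigma n\ge K$ imply the following. Some $P_*(\kappa)$-LCP of size $n$ has a starting point, exactly on a weighted path with weight ratio $\sigma$, from which all iterates are strictly feasible in exact arithmetic, while the gap is never less than half its initial value and grows exponentially. For $\kappa=0$ the matrix is symmetric positive definite. The second condition is optimal up to the value of $K$ for monotone problems, and for problems made monotone by row scaling factors in $[1,1+4\kappa]$.

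**Mathematics Subject Classification.** 90C33, 90C51, 65H10.

**Keywords.** Linear complementarity problems, weighted path, full-Newton step, divergence.

## 1. Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem asks for vectors satisfying
$$y=Mx+q,\qquad x^Ty=0,\qquad (x,y)\ge0. \tag{1.1}$$

Weighted path-following methods belong to the target-following framework of Jansen *et al.* [7]. They take one full Newton step towards $xy=w$ and then multiply the weight vector $w$ by $1-\theta$. Achache [1] analyzed this algorithm for $P_*(\kappa)$-matrices with
$$\theta=\frac1{2(\sqrt2+4\kappa)\,\sigma_C(w)\sqrt n},\qquad \sigma_C(w)=\frac{\max(w)}{\min(w)}.$$
Recently, Ma, Végh and Vladu [8] gave a central-path method that reduces the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations.

The experiments in [1] also succeed with $\theta$ two or five times larger than its default. This suggests a question: *if the algorithm starts exactly on its path and $\theta$ is enlarged, is a loss of positivity the only way in which it can fail?* For linear optimization the answer is yes, because the gap after a full step is exactly the sum of the weights [10]. The same answer for LCP would justify using any $\theta$ and checking only signs.

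Several failures of related methods are known. Mascarenhas [9] showed that affine scaling can fail with very long steps, and Bruin *et al.* [4] studied chaos in a model of primal-dual affine scaling. Wächter and Biegler [12] gave a nonconvex counterexample for a class of infeasible interior-point methods. Ben Gharbia and Gilbert [3] showed that the Newton-min method can cycle on an LCP with a $P$-matrix. Lower bounds such as that of Allamigeon *et al.* [2] concern iterates confined to a neighborhood of the path. None of these results answers the question.

Our purpose is to show that the answer is no, and to find the order of $\theta$ at which this happens. Let $\mathcal M_\kappa$ be the class of matrices $M$ such that $DM$ is positive semidefinite for some diagonal $D$ with entries in $[1,1+4\kappa]$. On this class a standard argument gives convergence when
$$\theta^2(1+4\kappa)\,\sigma_C(w)\,n\le 1/16.$$
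Our main result, Theorem 3.8, shows that strictly feasible iterates can diverge as soon as the left-hand side exceeds an absolute constant, provided that $\theta$ is small and $n$ is at least a constant times $\log(1/\theta)$. In particular, for all large $n$, the classical method with $\theta=\sqrt{K/n}$ can go from a point of the central path of a strictly convex quadratic program to infinity without leaving the interior. To our knowledge, no such example was known.

We construct the iterates first and the matrix afterwards, as in performance estimation for first-order methods [5]. The weights appear as the multipliers in a minimax argument.

Section 2 describes the algorithm and reduces the construction to scalar sequences. Section 3 proves the divergence theorem. Section 4 contains concluding remarks.

Products, quotients and square roots of vectors are componentwise, and $e$ is the vector of ones. Positive semidefinite matrices need not be symmetric. Constants in $O(\cdot)$ never depend on $\theta$, $n$, $\sigma$ or $\kappa$.

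## 2. Weighted full-Newton step algorithm and its scalar runs

### 2.1. The algorithm

Recall that $M$ is a $P_*(\kappa)$-matrix if, for every $x$,
$$(1+4\kappa)\sum_{x_i(Mx)_i>0}x_i(Mx)_i+\sum_{x_i(Mx)_i<0}x_i(Mx)_i\ge0 .$$
For $M\in\mathcal M_\kappa$ the left-hand side is at least $x^TDMx$, so $\mathcal M_\kappa\subset P_*(\kappa)$. Such row scalings are studied in [6]. All three test problems of [1] lie in $\mathcal M_\kappa$.

Let $(x^0,y^0)$ be strictly feasible. We always take
$$w^0=x^0y^0,\qquad w^k=(1-\theta)^kw^0 .$$
Thus the proximity measure of [1],
$$\delta(x,y;w)=\frac1{2\sqrt{\min(w)}}\left\|\frac{w-xy}{\sqrt{xy}}\right\|_2,$$
is zero at the start. While $(x^k)^Ty^k>\epsilon$, the algorithm computes the full-Newton iterate from
$$y^{k+1}=Mx^{k+1}+q,\qquad y^kx^{k+1}+x^ky^{k+1}=w^k+x^ky^k. \tag{2.1}$$
For $M\in P_*(\kappa)$ and $x^k,y^k>0$ this system has a unique solution [1]. In particular $(x^1,y^1)=(x^0,y^0)$. Multiplying $M,q,y^k,w^k$ on the left by a positive diagonal matrix preserves (2.1).

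### 2.2. A safe range for the update parameter

The next lemma is the usual target-following estimate (cf. [7, 10]). We include it for comparison with the main theorem.

**Lemma 2.1.** *Let $M\in\mathcal M_\kappa$ and $\theta^2(1+4\kappa)\sigma_C(w^0)n\le1/16$. Then all iterates are strictly feasible and $(x^{k+1})^Ty^{k+1}\le\frac54e^Tw^k$.*

*Proof.* After scaling the rows we may assume that $M$ is positive semidefinite and that $\theta\sqrt\nu\le1/4$, where $\nu=e^Tw/\min(w)$. Suppose that $x,y>0$ and $\delta(x,y;w)\le1/2$. Let $(x_+,y_+)$ be the next iterate and put $z=(x_+-x)(y_+-y)$. Then
$$x_+y_+=w+z,\qquad z\le\frac{(w-xy)^2}{4xy},\qquad e^Tz\ge0.$$
Hence the positive and negative parts of $z$ each have sum at most $\min(w)/4$. It follows that $\frac34w\le x_+y_+\le\frac54w$ and $\|z\|_2\le\min(w)/\sqrt8$. Since $x_+/x+y_+/y>0$, both new vectors are positive. Finally,
$$\delta(x_+,y_+;(1-\theta)w)\le\frac{\theta\sqrt\nu+1/\sqrt8}{\sqrt{3(1-\theta)}}<\frac12 .$$
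The result follows by induction, since the componentwise bounds on $x_+y_+$ are invariant under row scaling. □

### 2.3. Scalar runs

From now on $\theta$ is small, and
$$\lambda=\sqrt{1-\theta},\qquad \omega=2\lambda-1,\qquad h=\sqrt\omega/\lambda .$$
A *state* is a pair of positive numbers. A *step* from $(a,b)$ to $(a',b')$ is a solution of
$$\lambda(ab'+a'b)=\omega+ab. \tag{2.2}$$
A *run* is a pair of positive sequences $(a_k),(b_k)$, $k\ge0$, that starts at $(h,h)$ and proceeds by steps. We write $\mathbf 1$ for the constant sequence and $\chi$ for the sequence $(\lambda^{-k})_{k\ge0}$.

**Lemma 2.2.** *Let $(a^i,b^i)$, $1\le i\le m$, be runs whose components lie in a finite-dimensional space $V$ of sequences containing $\chi$. Let $c_i>0$ satisfy*
$$\sum_ic_i\,\ell(a^i)\ell(b^i)>0\quad\text{for every nonzero }\ell\in V^*\text{ with }\ell(\chi)=0. \tag{2.3}$$
*Then there is an LCP of size $2m$ with a symmetric positive definite matrix on which the iterates are*
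$$x^{k+1}=\lambda^k\big((a^i_k)_i,(b^i_k)_i\big),\qquad y^{k+1}=\lambda^k\big((c_ib^i_k)_i,(c_ia^i_k)_i\big),$$
*with $(x^0,y^0)=(x^1,y^1)$ and $w^0=h^2(c,c)$.*

*Proof.* Take a basis $\chi,\varphi^1,\dots,\varphi^d$ of $V$. Let the rows of $A$ and $B$ contain the $\varphi$-coordinates of the $a^i$ and the $b^i$. Put $C=\mathrm{Diag}(c)$ and
$$X=\begin{pmatrix}A\\B\end{pmatrix},\qquad Y=\begin{pmatrix}CB\\CA\end{pmatrix},\qquad G=X^TY=A^TCB+B^TCA.$$
By (2.3), $G$ is symmetric positive definite. We use the block quasi-Newton formula [11]
$$S=YG^{-1}Y^T+\Pi^T\Pi,\qquad \Pi=I-XG^{-1}Y^T .$$
Then $SX=Y$, and $S$ is symmetric positive semidefinite. If $z^TSz=0$, then $Y^Tz=0$ and $z=\Pi z=0$. So $S$ is positive definite.

Since $\lambda^k\chi_k=1$, there are fixed vectors $\bar x,\bar y$ such that
$$x^{k+1}=\bar x+\lambda^kX\varphi_k,\qquad y^{k+1}=\bar y+\lambda^kY\varphi_k,$$
where $\varphi_k=(\varphi^1_k,\dots,\varphi^d_k)^T$. Thus $y^{k+1}=Sx^{k+1}+q$ with $q=\bar y-S\bar x$. As $w^{k+1}=\omega\lambda^{2k}(c,c)$, the second equation in (2.1) follows from (2.2). □

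We need a run that stays very close to $(1,1)$. Put $p=(\omega+h^2)/(2\lambda h)$. Since $\omega<h<1$ and $1-h=O(\theta^2)$,
$$0<1-p=\frac{(1-h)(h-\omega)}{2\lambda h}=O(\theta^3).$$
Define $r>0$ by $\omega p^2+(2\lambda+1)r^2=\omega$. Substitution in (2.2) shows that
$$(h,h),\ (p+r,p-r),\ (p-r,p+r),\ (p+r,p-r),\ \dots$$
is a run. We call it the *idle run* $(\bar a,\bar b)$. It has period two from time $1$ on, and
$$\bar a_k,\ \bar b_k=1+O(\theta^{3/2})\quad\text{uniformly in }k. \tag{2.4}$$

## 3. Divergence analysis of the algorithm

We first build excursions from the idle run and assemble them into a finite family of runs. We then prove the dual form of (2.3) for this family. The minimax theorem supplies the weights.

### 3.1. Strictly feasible loops

We use two kinds of steps.

- To *set $a$* is to prescribe $a'$ and take $b'=(\omega+ab)/(\lambda a)-a'b/a$.
- To *hold $a$* is to take $(a',b')=(a/\lambda,\ \omega/(\lambda a))$. The new state does not depend on $b$.

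Setting and holding $b$ are defined symmetrically.

A *loop* is a finite sequence of steps for $\theta=0$, that is, for $\lambda=\omega=1$, which begins at $(1,1)$ and ends with
$$(2,\tfrac12),\ (1,\tfrac34),\ (1,1).$$
Every finite sequence of such steps from $(1,1)$ can be *closed* to a loop. Indeed, a hold leads to a state $(a,1/a)$. From there, setting and holding leads to $(a',1/a')$ for any $0<a'<2a$, so we can reach $(2,\frac12)$. From a state near $(1,1)$, seven steps with bounded entries suffice, by way of $a'=\frac32$ and $a'=2$.

For small $\theta$, a given loop can be *inserted* into the idle run at any time, with entries changed by $O(\theta)$. To do so, start from the idle state and set $a$ to its values in the loop, except in the last two states. Then choose the penultimate value of $a$ so that the last step ends at the required idle state. For $\theta=0$ this condition reads $a(a-1)=0$. Its root $a=1$ is simple, so the implicit function theorem applies.

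For the special loops below, insertion means performing the stated moves with the actual $\lambda$, and treating the closing part as just described.

The *symbol* of a pair $(\alpha,\beta)$ of finitely supported sequences is
$$\sum_{i,j}\alpha_i\beta_j\cos((i-j)\phi).$$
A finite family of pairs $(\alpha^\mu,\beta^\mu)$ is *coercive* if some combination of its symbols with coefficients $\pi_\mu>0$ is at least a constant $c>0$ for all $\phi$. For a sequence $f$ in a space with a positive semidefinite inner product, put
$$\mathcal B_j(f)=\sum_\mu\pi_\mu\Big\langle\sum_i\alpha^\mu_if_{j+i},\ \sum_i\beta^\mu_if_{j+i}\Big\rangle .$$
Parseval's identity gives
$$\sum_j\mathcal B_j(f)\ge c\sum_j\|f_j\|^2 \tag{3.1}$$
if $f$ is finitely supported on $\mathbf Z$. The same holds for periodic $f$ when both sums run over one period.

**Lemma 3.1** (large loops). *There are $t_0$ and finitely many loops depending on $t\ge t_0$ with the following properties.*

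1. *Their entries are linear combinations of $t^{-3},t^{-2},t^{-1},1,t$.*
2. *The coefficients of $t$ form a coercive family. So do the deviations $(a_i-1,b_i-1)_i$ at $t=t_0$.*
3. *For small $\theta$ they can be inserted for all $t\ge t_0$. The entries keep the form in part 1, with coefficients changed by $O(\theta)$.*

*Proof.* The first loop begins as follows and is then closed.

| $i$ | move | $a_i$ | $b_i$ |
|---|---|---|---|
| 1 | set $b$ | $2-1/t$ | $1/t$ |
| 2 | hold $b$ | $t$ | $1/t$ |
| 3 | set $a$ | $15t/8$ | $1/(8t)$ |
| 4 | set $a$ | $1/t$ | $79/(120t)-1/(15t^3)$ |
| 5 | set $a$ | $3t/2$ | $t/80+1/(10t)+b_4$ |
| 6 | hold $a$ | $3t/2$ | $2/(3t)$ |
| 7 | set $a$ | $1$ | $4/(3t)-4/(9t^2)$ |
| 8 | hold $a$ | $1$ | $1$ |

The symbol of its coefficients of $t$ is
$$\tfrac3{160}\big(1+\cos\phi+\tfrac54\cos2\phi+\tfrac23\cos3\phi\big).$$

For each $d=3,\dots,23$ we take a further loop. Set $b$ twice, hold $b$ for $d-2$ steps, set $a$ twice, hold $a$, and close. The states before closing are
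$$\big(2-\tfrac1t,\tfrac1t\big),\ \big(\tfrac t2+\tfrac94-\tfrac1t,\tfrac14\big),\ \big(4,\tfrac14\big),\dots,\big(4,\tfrac14\big),\ \big(\tfrac1t,\tfrac12-\tfrac1{16t}\big),\ \big(1,\tfrac t2+\tfrac9{16}-\tfrac1{16t}\big),\ (1,1).$$
The corresponding symbol is $\frac14\cos d\phi$. A positive combination of all these symbols is
$$\Big[\frac12+\sum_{d=1}^{23}\Big(1-\frac d{24}\Big)\cos d\phi\Big]+\frac12+\frac{\cos\phi}{24}+\frac{\cos2\phi}3\ \ge\ \frac18,$$
because the bracket is a Fejér kernel. The deviations divided by $t$ tend to the coefficients of $t$, and coercivity is an open condition. This proves part 2 for large $t_0$.

Every listed move divides only by a monomial in $t$. For small $\theta$, the same moves give the same range of powers and the same highest power in each entry. The leading coefficients remain positive, and the last listed state is independent of $t$. This proves part 3. □

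**Lemma 3.2** (small loop). *There is a loop with entries affine in $s\in(0,\frac18]$ whose coefficients of $s$ form a coercive pair. For small $\theta$ it can be inserted for all these $s$, with affine entries whose coefficients change by $O(\theta)$.*

*Proof.* Let $a,b$ be linearly independent affine functions of $s$. There are unique constants $\xi,\eta$ with $\lambda(a\eta+b\xi)\equiv\omega$. For any $v$, the pair
$$a'=va/\lambda+\xi,\qquad b'=(1-v)b/\lambda+\eta$$
satisfies (2.2). Set $b=s$, and then apply this move with $v=3,\frac12,1$. For $\theta=0$ we obtain
$$(2-s,\ s),\quad \big(\tfrac{13}2-3s,\ \tfrac12-2s\big),\quad \big(\tfrac{275}{92}-\tfrac32s,\ \tfrac{39}{92}-s\big),\quad \big(\tfrac{275}{92}-\tfrac{276}{433}-\tfrac32s,\ \tfrac{184}{433}\big).$$
Now hold $b$, which removes the dependence on $s$, and close. All coefficients depend smoothly on $\lambda$ and on the initial state, and the entries stay positive for small $\theta$. With $z=\cos\phi$, the symbol is
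$$\tfrac{13}2+\tfrac{13}2\cos\phi+\tfrac52\cos2\phi-\tfrac32\cos3\phi\ \ge\ \tfrac52+\tfrac{13}2z+5z^2>0.\qquad\square$$

**Lemma 3.3** (twin loops). *There are two loops of equal length that differ only at positions $3$ and $4$. At these positions, the first minus the second has $a$-entries $(\eta_1\alpha,\alpha)$ and $b$-entries $(\eta_2\beta,\beta)$, where $\alpha,\beta>0$ and $|\eta_1|,|\eta_2|<1/8$. The same holds after insertion for small $\theta$, with $\alpha,\beta$ bounded away from zero.*

*Proof.* Let $t$ be large. Set $a=1/t$ and hold $a$, reaching $(1/t,t)$. In loop $j\in\{1,2\}$, set $b_3=j/t$ and then $a_4=t/4+(2-j)/t$. This gives
$$a_3=2/t-j/t^3,\qquad b_4=(4-j)t/8+O(1/t).$$
We seek a common next state $(t/4+A/t,\ B/t)$. As $t\to\infty$, the two linear equations for $(A,B)$ tend to
$$\tfrac14B+\tfrac38(A-1)=1,\qquad \tfrac14B+\tfrac14A=1 .$$
This system is nonsingular, with solution $(3,1)$. Hence a common positive state exists for large $t$, and we close both loops in the same way.

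We have $\alpha=1/t$, $\beta=t/8+O(1/t)$ and $\eta_1,\eta_2=O(t^{-2})$. Fix a large $t$. The strict inequalities and the nonsingularity persist for small $\theta$. □

### 3.2. A finite family of runs

Let $L$ bound the lengths of the loops in Lemmas 3.1–3.3. Three absolute constants will be chosen in the following order: an even period $P>L$, a ratio $g\in(1,2]$, and an integer $N$. The parameter $\theta$ is then taken sufficiently small. Put
$$T=P\lceil2\log_2(1/\theta)\rceil,\qquad \mathcal G=\{\gamma^j:\ \gamma\in\{\lambda^{-P},g\},\ j=-3,\dots,1\}.$$

Let $u_l$ be the sequence equal to $1$ at time $l$ and to $0$ elsewhere. Define
$$U^\gamma_l=\sum_{m\ge0}\gamma^mu_{l+mP},\qquad U_l=U_l^1 .$$
Then
$$U^\gamma_l=u_l+\gamma U^\gamma_{l+P}. \tag{3.2}$$
Let $V$ be the span of the $u_l$ with $0\le l<T$ and the $U_l^\gamma$ with $T\le l<T+P$ and $\gamma\in\mathcal G$. It contains every $U^\gamma_l$ with $l<T+P$ and $\gamma\in\mathcal G$, as well as $\mathbf 1,\chi,\bar a,\bar b$.

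Fix an enumeration of all loops with rational entries. The family $\mathcal F$ consists of the idle run and of the runs obtained from it as follows. In (a)–(d), one run contains the insertions for all $m\ge0$.

- **(a)** For each large loop and each $l\ge1$ with $l+L<T+P$, insert the loop with $t=t_0$ at the times $l+mP$.
- **(b)** For each $5\le k<T$, insert a twin loop at the times $k-4+mP$. Use the first twin for $m=0$ and the second for $m\ge1$.
- **(c)** For each $\gamma<1$ in $\mathcal G$ and each $T-P\le l<T$, insert the small loop with $s=\gamma^m/8$ at the times $l+mP$.
- **(d)** For each $\gamma>1$ in $\mathcal G$, each large loop and each $T-P\le l<T$, insert the loop with $t=t_0\gamma^m$ at the times $l+mP$.
- **(e)** For each of the first $N$ rational loops, insert it once, at time $0$.

All components of these runs lie in $V$, and $|\mathcal F|=O(\log(1/\theta))$.

A symmetric positive semidefinite bilinear form $\langle\cdot,\cdot\rangle$ on $V$ is *admissible* if $\langle\chi,\chi\rangle=0$. From here on, $\|\cdot\|$ denotes its seminorm. Let $\zeta\ge0$ be the least number such that
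$$\langle a,b\rangle\le\zeta^2\quad\text{for all }(a,b)\in\mathcal F. \tag{3.3}$$
Our aim is to bound the whole form in terms of $\zeta$. Put
$$H(l)=\max\Big\{\max_{l\le k<T}\|u_k\|,\ \ \tfrac12\max_{l\le k<T+P}\|U_k\|\Big\},\qquad \bar\zeta=\zeta+\theta^{3/2}H(0).$$

By (2.4) and periodicity, $\bar a-\mathbf 1$ and $\bar b-\mathbf 1$ have seminorm $O(\theta^{3/2}H(0))$. Also $\|\bar a+\bar b\|^2\le\|\bar a-\bar b\|^2+4\zeta^2$ by (3.3). Therefore
$$\|\bar a\|,\ \|\bar b\|,\ \|\mathbf 1\|=O(\bar\zeta). \tag{3.4}$$

### 3.3. Decay of admissible forms

The constants in the next two lemmas depend neither on the form nor on $N$.

**Lemma 3.4.** *The period $P$ can be chosen so that, for small $\theta$,*
$$H(l+P)\le\tfrac12H(l)+O(\bar\zeta)\qquad(0\le l\le T-2P).$$
*Consequently $H(l)\le2^{1-l/P}H(0)+O(\bar\zeta)$ for $0\le l\le T-P$.*

*Proof.* We first use the runs (b). After division by $\alpha$ and $\beta$, their components have the form $u_k+f$ and $u_k+f'$. Here $f$ consists of $\eta_1u_{k-1}$, a bounded multiple of $\bar a$, and a bounded combination of the $U_j$ with $|j-k|\le L$. The sequence $f'$ has the analogous form. The identity
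$$2\langle u_k+f,u_k+f'\rangle=\|u_k\|^2-\|f\|^2-\|f'\|^2+\|u_k+f+f'\|^2,$$
together with (3.3) and (3.4), gives
$$\|u_k\|\le\tfrac14\|u_{k-1}\|+C_1\max_{|j-k|\le L}\|U_j\|+O(\bar\zeta)\qquad(L\le k<T). \tag{3.5}$$
The constant $C_1\ge1$ does not depend on $P$.

Next we use the runs (a) in a hole-filling argument. Let $\mathcal B_j$ belong to the coercive family of deviations at $t=t_0$. If $j\ge1$ and $j+L<T+P$, then (3.3) and (3.4) give
$$\mathcal B_j(U)\le O(\theta m_j^2+\bar\zeta m_j+\bar\zeta^2),\qquad m_j=\max_{0\le i\le L}\|U_{j+i}\|. \tag{3.6}$$

Let $R$ be a multiple of $L$, and let $l+R<k<T+P-R$. Put $Z_d=\sum_{|i-k|\le d}\|U_i\|^2$. For $d=L,2L,\dots,R$, apply (3.1) to the sequence equal to $U_i$ on $[k-d,k+d]$ and to zero elsewhere.

By (3.6), the windows $[j,j+L]$ contained in this interval contribute at most $\frac c2Z_d+O(\bar\zeta^2)$ for small $\theta$. The other windows meet the interval only where $|i-k|>d-L$. They contribute at most $C_2(Z_d-Z_{d-L})$, where $C_2\ge c$ depends only on the loops. Hence
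$$Z_{d-L}\le\vartheta Z_d+O(\bar\zeta^2),\qquad \vartheta=1-\frac c{2C_2}<1.$$

Choose $R$ so that $4(2R+1)\vartheta^{R/L}\le(4C_1)^{-2}$, and put $P=2(R+L)$. Since $Z_R\le4(2R+1)H(l)^2$, iteration yields
$$\|U_k\|\le\frac{H(l)}{4C_1}+O(\bar\zeta)\qquad(l+R<k<T+P-R). \tag{3.7}$$

For $l+P\le k<T$, (3.5) and (3.7) give $\|u_k\|\le\frac12H(l)+O(\bar\zeta)$. For $T+P-R\le k<T+P$, the relation $U_k=U_{k-P}-u_{k-P}$ then gives $\|U_k\|\le\frac34H(l)+O(\bar\zeta)$. Together with (3.7), these estimates cover every term of $H(l+P)$. □

**Lemma 3.5.** *The ratio $g>1$ can be chosen so that, for small $\theta$,*
$$\|U_l^\gamma\|=O\big(H(T-P)+\bar\zeta\big)\qquad(\gamma\in\mathcal G,\ \ T-P\le l<T+P).$$

*Proof.* Write $E=H(T-P)+\bar\zeta$. The case $\gamma=1$ holds by definition. We treat all $\gamma<1$ first, and then $\gamma>1$.

Put $f_l=U_l^\gamma$ for $T-P\le l<T$, extend $f$ with period $P$, and let $F=\max_l\|f_l\|$. With $\eta=\theta+|\gamma-1|$, (3.2) gives
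$$\|U_l^\gamma-f_l\|=O(\eta F+E)\qquad(T-P\le l<T+P).$$

Use the runs (c) if $\gamma<1$, and the runs (d) if $\gamma>1$. In the latter case the lower powers of $t$ involve only the ratios $1,\gamma^{-1},\gamma^{-2},\gamma^{-3}$, which have already been treated. Up to a fixed positive factor and an error of seminorm $O(\eta F+E)$, the components of the run with index $l$ are therefore
$$\sum_i\alpha_if_{l+i}\quad\text{and}\quad\sum_i\beta_if_{l+i},$$
where $(\alpha,\beta)$ are the coefficients of $s$ or of $t$. Sum (3.3) over one period and apply (3.1). This gives
$$F^2=O\big((F+E)(\eta F+E)\big),$$
uniformly for $g\in(1,2]$. If $g-1$ and $\theta$ are small enough, then $F=O(E)$. □

### 3.4. Departure from the weighted path

It remains to bound $H(0)$. This is where the exactly centered start has to be overcome, and where the order of $\theta$ is determined.

**Lemma 3.6.** *The integer $N$ can be chosen so that, for small $\theta$, every admissible form satisfies $H(0)\le N\zeta/\theta$.*

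*Proof.* Suppose not. Then for each $N$ there are arbitrarily small $\theta$ and admissible forms with $H(0)=1$ and $\zeta<\theta/N$. Choose a sequence of them with $N\to\infty$ and $\theta\to0$. Along it, $\bar\zeta=o(\theta)$.

*Step 1: a limit form.* Passing to a subsequence, assume that every $\langle u_j,u_k\rangle$ converges. By Lemma 3.4, the limit satisfies $\|u_k\|\le2^{1-k/P}$. It therefore extends, by absolutely convergent sums, to all sequences of polynomial growth.

The limit is nonzero. Indeed, (3.2) and Lemma 3.4 give
$$1=H(0)\le\max_{k<P}\|u_k\|+H(P)\le\max_{k<P}\|u_k\|+\tfrac12+o(1).$$
By (3.4) and the runs (e), every rational loop, continued by the state $(1,1)$, satisfies in the limit
$$\langle a-\mathbf 1,\ b-\mathbf 1\rangle\le0. \tag{3.8}$$

Let $\mathcal N$ be the rational vector space of rational sequences of polynomial growth whose limit seminorm is zero. We shall show that $\mathcal N$ contains every $u_k$, which is a contradiction.

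*Step 2: $\mathcal N$ contains $\mathbf 1$ and $\iota=(k)_{k\ge0}$.* Before passing to the limit, we have
$$\mathbf 1=\sum_{k<T-P}u_k+\sum_{l=T-P}^{T-1}U_l,\qquad \chi=\sum_{k<T-P}\lambda^{-k}u_k+\sum_{l=T-P}^{T-1}\lambda^{-l}U_l^{\lambda^{-P}} .$$
Here $\lambda^{-T}\to1$. By Lemmas 3.4 and 3.5, the second sum in each formula has seminorm $O(\theta^2+\bar\zeta)=o(\theta)$. Since $\|\mathbf 1\|=o(\theta)$ and $\|\chi\|=0$, each first sum has seminorm $o(\theta)$. Subtract them and divide by $\lambda^{-1}-1\ge\theta/2$. We obtain
$$\Big\|\sum_{k<T-P}\frac{\lambda^{-k}-1}{\lambda^{-1}-1}\,u_k\Big\|\to0 .$$
The coefficients tend to $k$ and are at most $2k$. Moreover $\|u_k\|\le2^{1-k/P}+O(\bar\zeta)$ and $T^2\bar\zeta\to0$. We may thus pass to the limit term by term, which gives $\iota\in\mathcal N$. The same argument gives $\mathbf 1\in\mathcal N$.

*Step 3: $\mathcal N$ is closed under a product.* Define
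$$(s*s')_0=s_0s_0',\qquad (s*s')_k=s_ks_k'-(s_k-s_{k-1})(s'_k-s'_{k-1})\quad(k\ge1).$$
This product is symmetric and bilinear, and $\mathbf 1*s=s$. By polarization it suffices to prove that $s*s\in\mathcal N$ when $s\in\mathcal N$ and $s_0=0$.

Take a small rational $\eta>0$ and put $m=\lceil\log^2(1/\eta)\rceil$. Define $p_0=1$ and
$$p_{k+1}-1=\frac{(p_k-1)^2+\eta^2(s*s)_{k+1}}{2p_k}.$$
Then $(a_k,b_k)=(p_k+\eta s_k,\ p_k-\eta s_k)$ satisfies (2.2) with $\lambda=\omega=1$. On $[0,m]$, the sequences $s$ and $s*s$ are bounded by a power of $\log(1/\eta)$. Induction therefore gives
$$p_k=1+\tfrac12\eta^2(s*s)_k+O(\eta^3)\qquad(0\le k\le m),$$
and these states are positive. Close them to a rational loop by seven bounded steps.

A polynomially bounded tail beyond time $m$ has seminorm $O(\eta^3)$, since $\|u_k\|$ decays exponentially. As $\|s\|=0$, we get
$$\|a-b\|=O(\eta^3),\qquad \|a+b-2\cdot\mathbf 1-\eta^2\,s*s\|=O(\eta^3).$$
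Inequality (3.8) says that $\|a+b-2\cdot\mathbf 1\|\le\|a-b\|$. Hence $\|s*s\|=O(\eta)$, and letting $\eta\to0$ gives $s*s\in\mathcal N$.

*Step 4: $\mathcal N$ contains every $u_k$.* By Steps 2 and 3, it contains
$$\begin{aligned}
s&:=\iota*\iota+\mathbf 1=(k^2)+u_0,\\
s'&:=\iota*s+2\iota-\mathbf 1=(k^3)-u_0+u_1,\\
z&:=\iota*s'+3s-3\iota+\mathbf 1=(k^4)+4u_0-u_1+u_2,\\
z'&:=s*s+4s-4\iota+\mathbf 1=(k^4)+6u_0+u_1 .
\end{aligned}$$
Thus $d=z'-z=2u_0+2u_1-u_2$ lies in $\mathcal N$. So do
$$d*d-2d=-6u_2-u_3,\qquad s*d-d=6u_2-5u_3,\qquad \iota*d=2u_1+u_2-u_3 .$$
These four sequences have the same span as $u_0,\dots,u_3$. Finally, $u_k*u_k=-u_{k+1}$ for $k\ge1$. Hence the limit form vanishes, contrary to Step 1. □

### 3.5. Choice of the weights and the divergence theorem

**Lemma 3.7.** *For small $\theta$ there are positive integers $c_i$, one for each run $(a^i,b^i)\in\mathcal F$, that satisfy (2.3) and $\sum_ic_i=O(\theta^{-2})$.*

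*Proof.* For an admissible form put $\Sigma=\sum_i(\|a^i\|^2+\|b^i\|^2)$. By (3.4) and Lemma 3.5, a run whose first insertion is at time $l$ has components of seminorm
$$O\big(H(\min\{l,T-P\})+\bar\zeta\big).$$
There are $O(1)$ runs for each $l$. Lemmas 3.4 and 3.6 therefore give an absolute constant $K_0$ such that
$$\Sigma=O\big(H(0)^2+T\bar\zeta^2\big)\le K_0\zeta^2/\theta^2 .$$

If $\Sigma=0$, then $\zeta=0$, and Lemmas 3.5 and 3.6 show that the form vanishes on $V$. So the admissible forms with $\Sigma=1$ make up a compact convex set. On this set, $\max_i\langle a^i,b^i\rangle\ge\theta^2/K_0$. By the minimax theorem there is a probability vector $\pi$ such that
$$\sum_i\pi_i\langle a^i,b^i\rangle\ge\frac{\theta^2}{K_0}\,\Sigma$$
for every admissible form.

Put $c_i=\lfloor K_0\pi_i/\theta^2\rfloor+1$. Then
$$\sum_ic_i\langle a^i,b^i\rangle\ge\Sigma-\sum_i|\langle a^i,b^i\rangle|\ge\tfrac12\Sigma .$$
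Applying this to $\langle f,f'\rangle=\ell(f)\ell(f')$ gives (2.3). Also $\sum_ic_i\le K_0\theta^{-2}+|\mathcal F|$. □

**Theorem 3.8.** *There are absolute constants $K>0$, $\theta_0>0$ and $\rho>1$ with the following property. Let $0<\theta\le\theta_0$, $\kappa\ge0$, $\sigma\ge1$ and an integer $n$ satisfy*
$$n\ge K\log\frac1\theta,\qquad \theta^2(1+4\kappa)\,\sigma n\ge K. \tag{3.9}$$
*Then there are an LCP of size $n$ with $M\in\mathcal M_\kappa$ and a strictly feasible pair with $w^0=x^0y^0$ and $\sigma_C(w^0)=\sigma$, such that all iterates (2.1) are strictly feasible and*
$$(x^k)^Ty^k\ \ge\ \max\Big\{\frac12,\ \theta^K\rho^k\Big\}\,(x^0)^Ty^0\qquad(k\ge0). \tag{3.10}$$
*In particular, the algorithm never stops if $\epsilon<\frac12(x^0)^Ty^0$. For $\kappa=0$, the matrix $M$ is symmetric positive definite.*

*Proof.* Let $B=(1+4\kappa)\sigma$. Split each integer $c_i$ of Lemma 3.7 into at most $1+2c_i/B$ integers in $[1,B]$, and repeat the corresponding run once for each part. This preserves (2.3). Lemma 2.2 gives a symmetric positive definite LCP, with strictly feasible iterates, of size
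$$n_0=O\Big(\log\frac1\theta+\frac1{B\theta^2}\Big).$$
For large $K$, (3.9) implies $n_0\le n/4$ and $n\ge12$.

Divide each row belonging to a part $c$ by $\max\{1,c/\sigma\}$, a number in $[1,1+4\kappa]$. The matrix now lies in $\mathcal M_\kappa$, and the initial weight of that row is $h^2\min\{c,\sigma\}$. Let $W$ be the largest of these weights. Then $W\le h^2\sigma$ and $W=O(\theta^{-2})$.

Take the direct sum of $\lfloor n/(4n_0)\rfloor$ copies of this problem. Complete it to size $n$ with copies of the one-dimensional problem $y=x$. Give one of these the initial weight $W/\sigma$ and all the others the weight $W$. Then $\sigma_C(w^0)=\sigma$ and $(x^0)^Ty^0\le nW$.

In an added coordinate, $x_i^{k+1}=\frac12(x_i^k+w_i^k/x_i^k)\ge\sqrt{w_i^k}$. Thus all iterates are strictly feasible. At least $2n/3$ added coordinates have weight $W$, so
$$(x^k)^Ty^k\ge\tfrac23(1-\theta)^k(x^0)^Ty^0 . \tag{3.11}$$

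Put $\rho=g^{1/P}$, and take $\theta_0$ so small that $\lambda^2\rho\ge1$. Any $k\ge T$ can be written as $k=l+mP+5$ with $T-P\le l<T$ and $m\ge0$. Consider the run (d) with ratio $g$, index $l$ and the first large loop. At time $k$ it is in row 5 of the table in Lemma 3.1, with $t=t_0g^m$. In each copy it therefore contributes to $(x^{k+1})^Ty^{k+1}$ at least
$$\lambda^{2k}a_kb_k\ge c'\lambda^{2k}g^{2m}\ge c'\rho^{\,k-2T-10},$$
where $c'>0$ is absolute. There are at least $n/(8n_0)$ copies. Since $n_0W=O(\theta^{-4})$ and $T=O(\log(1/\theta))$, a sufficiently large $K$ gives both $\theta^K\rho^T\le\frac12$ and
$$(x^k)^Ty^k\ge\theta^K\rho^k\,(x^0)^Ty^0\qquad(k>T).$$

This proves (3.10) whenever $\theta^K\rho^k>\frac12$. The remaining indices satisfy $k=O(\log(1/\theta))$. For them, (3.11) gives (3.10) after a final decrease of $\theta_0$. □

Taking $\kappa=0$ and $\sigma=1$ gives the classical unweighted case.

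**Corollary 3.9.** *For every sufficiently large $n$ there is an LCP of size $n$ with a symmetric positive definite matrix on which the full-Newton step method with $\theta=\sqrt{K/n}$, started at a suitable point exactly on the central path, remains strictly feasible and satisfies $(x^k)^Ty^k\to\infty$.*

## 4. Conclusions and remarks

Strict feasibility of all iterates does not imply convergence of the weighted full-Newton step algorithm, even from an exactly centered start. Lemma 2.1 and Theorem 3.8 show that, on $\mathcal M_\kappa$, this failure first becomes possible when $\theta$ has order
$$\big((1+\kappa)\,\sigma_C(w^0)\,n\big)^{-1/2},$$
within the range $\theta\le\theta_0$, $n\ge K\log(1/\theta)$. For monotone problems, the factor $\sigma_C$ in the default parameter of [1] can thus be replaced by $\sqrt{\sigma_C}$. No smaller power suffices, even if positivity of the iterates is guaranteed separately.

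The constants $K$ and $\theta_0$ come from a compactness argument and are not explicit, so we report no numerical instance. The theorem concerns specially constructed problems in exact arithmetic, and we do not claim that the divergent orbits are stable under perturbation. The convergence estimate in Lemma 2.1 is proved for $\mathcal M_\kappa$, not for all of $P_*(\kappa)$.

It would be interesting to know whether the condition $n\ge K\log(1/\theta)$ can be replaced by a fixed lower bound on $n$.

## References

[1] M. Achache, Complexity analysis of a weighted-full-Newton step interior-point algorithm for $P_*(\kappa)$-LCP. *RAIRO-Oper. Res.* **50** (2016) 131–143.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial. arXiv:1708.01544 (2017).

[3] I. Ben Gharbia and J.Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a $P$-matrix. *Math. Program.* **134** (2012) 349–364.

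[4] H. Bruin, R. Fokkink, G. Gu and C. Roos, On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108 (2014).

[5] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* **145** (2014) 451–482.

[6] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026).

[7] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.* **62** (1996) 197–231.

[8] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026).

[9] W.F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optim.* **7** (1997) 34–46.

[10] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization. An Interior Point Approach.* Wiley, Chichester (1997).

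[11] R.B. Schnabel, Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, Boulder (1983).

[12] A. Wächter and L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.* **88** (2000), no. 3.
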